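\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}

\begin{document}

\title{Which Analytic Single-Input Trajectory Optimization Problems Have an Exact Spline Reduction?}
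\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For feedback-linearizable systems, waypoint-constrained trajectory optimization is known to reduce exactly to a finite-dimensional spline space when the cost is the energy of the linearizing input. We prove a converse for analytic, strongly accessible single-input systems whose cost is strictly convex and quadratic in the input. If some analytic immersion of the state, into a space of any dimension, sends all locally optimal arcs into a finite-dimensional function space, then the system is locally feedback linearizable on an open dense set. We also determine all such costs on that set. Up to a constant and a total derivative, they are linear-quadratic in a flat output, with two exceptions: the Ermakov--Pinney family for one state, and a two-parameter family for three states that arises from the Lie algebra $G_2$. In particular, the minimum-torque problem of a single-link arm has no such reduction. Finally, we consider any number of inputs and at least two states, near a linearly controllable equilibrium with simple nonresonant eigenvalues. There, one immersion reduces the input energy for all weight matrices if and only if the system is linear in suitable state coordinates.
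\end{abstract}

\section{Introduction}

Waypoint-constrained trajectory optimization (WCTO) is the problem
\begin{equation}\label{eq:wcto}
\begin{aligned}
\min_{u(\cdot)}\ \ &\int_0^{t_{\mathrm f}}L\big(\bx(t),u(t)\big)\,\mathrm dt\\
\text{s.t.}\ \ &\dot\bx=\bff(\bx)+\bg(\bx)u,\quad \bx(t)\in\cD,\\
&\bx(0)=\bx_0,\quad \bx(t_i)\in\mathcal X_i,\quad i=1,\dots,N.
\end{aligned}
\end{equation}
In the linear-quadratic case, its minimizers lie in a spline space that is known in advance \cite{zhang,aubin}. A planner then needs neither a time grid nor an integrator. Yang \emph{et al.}~\cite{yang} recently obtained the same reduction for feedback-linearizable systems with waypoints on the physical state.

Their result has two restrictions. The system must be feedback linearizable, and the cost must be the energy of the virtual input of a linear model. They tune this model so that its cost approximates the physical one. It is natural to ask whether either restriction is needed. Better coordinates, or a lifting to many nonlinear features, might give exact splines for other systems or for the physical cost itself.

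We answer this question for analytic, strongly accessible single-input systems, allowing every analytic immersion of the state and every finite-dimensional function space. There are three results: 1) an exact reduction forces local feedback linearizability on an open dense set; 2) on this set, the reducible costs form three explicit families, one of which is a minimum-jerk-type problem governed by the exceptional Lie algebra $G_2$; and 3) for any number of inputs and at least two states, near a linearly controllable equilibrium with simple nonresonant eigenvalues, a common reduction of the input energy for all weight matrices forces the system to be linear in suitable coordinates.

Section~\ref{sec:prelim} collects background and related work. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open.

\emph{Notation.} Vectors and matrices are bold. Analytic means real analytic. Vector fields act on functions as derivations. For the letters $y$ and $w$, a subscript counts time derivatives, so $y_0=y$, $y_1=\dot y$, and so on.

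\section{Preliminaries and Related Works}\label{sec:prelim}

\subsection{Feedback Linearization}

Let $\cD\subseteq\R^n$ be open and connected, let $\bff,\bg$ be analytic on $\cD$, and let $u$ be scalar. Set $\bg_1=\bg$ and $\bg_{j+1}=\bg_j\bff-\bff\bg_j$.

\begin{definition}
A \emph{flat output} on an open set is an analytic function $y$ such that $\bg_1y=\dots=\bg_{n-1}y=0$ and $\bg_ny$ has no zero.
\end{definition}

For a flat output, $y_0,\dots,y_{n-1}$ are local state coordinates, and $y_n$ can serve as a new input. Local feedback linearizability means that a flat output exists locally. It is characterized by rank and involutivity conditions on the $\bg_j$ \cite{jr,hsm}.

\begin{assumption}[Strong accessibility]\label{ass}
The Lie algebra generated by $\bg_1,\bg_2,\dots$ has rank $n$ at some point of $\cD$.
\end{assumption}

By analyticity, the assumption passes to every connected open subset of $\cD$.

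\subsection{Extremals}

We consider costs $L=r_2(\bx)u^2+r_1(\bx)u+r_0(\bx)$ with analytic coefficients and $r_2>0$. After a feedback, $L=u^2+q(\bx)$. The normal extremals of $L/2$ are then the trajectories of the Hamiltonian
\[
H=\tfrac12(\bp^\top\bg)^2+\bp^\top\bff-\tfrac12q .
\]
We use the Poisson bracket with $\{x_i,p_k\}=\delta_{ik}$ and write
\[
XF=\{F,H\},\quad F^{(k)}=X^kF,\quad F(t)=\sum_{k\ge0}F^{(k)}\frac{t^k}{k!}.
\]
The map from $F$ to the formal series $F(t)$ preserves products and brackets.

If $y$ is a flat output with $\bg_ny=1$, then $L=(y_n-\bff^ny)^2+q$. The functions $y_0,\dots,y_{2n-1}$ are local coordinates on the phase space, and the Hamiltonian system is the Euler--Lagrange equation
\begin{equation}\label{eq:EL}
y_{2n}=E(y_0,\dots,y_{2n-1}).
\end{equation}
Its linearization is formally self-adjoint. Two such costs give the same $E$ if and only if they differ locally by a constant plus the total time derivative of a function of $\bx$ \cite[Chs.~4 and 5]{olver}. We denote this relation by $\equiv$.

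\subsection{Related Works}

The results in \cite{zhang,aubin,yang} are sufficient conditions for an exact reduction. We are not aware of an earlier necessary condition. Exact Koopman liftings of controlled dynamics are studied in \cite{shang,deka}. Our hypothesis does not ask for a lifting of the controlled dynamics, since it concerns optimal arcs only. It is closer to the liftings of the Pontryagin system in \cite{villanueva}.

Doubrov and Zelenko \cite{dz} characterize the Lagrangians that are contact equivalent to $y_n^2$ by linearizing along extremals. We also linearize along extremals, but we keep time fixed and assume neither a flat output nor a model cost. Our exceptional family for $n=1$ is classical \cite{pinney}. Chalykh and Veselov \cite{cv} showed that its potentials and the harmonic ones account for all rational isochronous potentials.

Two of our tools are borrowed. Degree functions and the Dixmier map come from the theory of locally nilpotent derivations \cite{freud}. The moment map argument that identifies a minimal nilpotent orbit comes from complex contact geometry \cite[Cor.~1.8 and Prop.~2.6]{beauville}.

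\section{Main Results}\label{sec:main}

Section~\ref{sec:form} states the classification. Section~\ref{sec:alg} turns reducibility into a bound on degrees in the costate, from which Section~\ref{sec:fl} constructs a flat output. Sections~\ref{sec:deg} and~\ref{sec:lie} determine the cost. Section~\ref{sec:multi} treats several inputs.

\subsection{Problem Formulation and Classification}\label{sec:form}

An \emph{optimal arc} of duration $T$ is a trajectory in $\cD$ that minimizes $\int_0^TL\,\mathrm dt$ among the trajectories with the same endpoints and an $\mathcal L^2$-close input.

\begin{definition}\label{def:red}
The problem $(\bff,\bg,L)$ is \emph{reducible} on $\cD$ if there are an analytic immersion $\bPhi:\cD\to\R^\ell$ and, for each $T>0$, a finite-dimensional vector space $\mathcal S_T$ of functions $[0,T]\to\R^\ell$ such that $\bPhi(\bx(\cdot))\in\mathcal S_T$ for every optimal arc of duration $T$.
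\end{definition}

Between consecutive waypoints, a local minimizer of \eqref{eq:wcto} is an optimal arc. Reducibility thus puts its features in a spline space that depends only on the waypoint times. No bound on $\ell$ or on $\dim\mathcal S_T$ is imposed. The kernel expansion of \cite{yang} has $\ell=n$ and $\dim\mathcal S_T=2n$. Shooting is not a reduction in this sense, because it parametrizes extremals nonlinearly.

The three normal forms below have real constant coefficients. For any $n$,
\begin{equation}\label{A}\tag{A}
y_n^2+\sum_{k=0}^{n-1}c_ky_k^2+cy.
\end{equation}
For $n=1$ and $y>0$,
\begin{equation}\label{B}\tag{B}
y_1^2+\alpha y^2+\beta y^{-2},\qquad\beta\ne0.
\end{equation}
For $n=3$ and $y>0$,
\begin{equation}\label{C}\tag{C}
\begin{aligned}
&y_3^2-\frac{35}{9}\frac{y_2^3}{y}+\frac{28}{3}\frac{y_1^2y_2^2}{y^2}-\frac{112}{45}\frac{y_1^6}{y^4}\\
&\quad+\alpha\Big(\frac{10}{3}y_2^2+\frac29\frac{y_1^4}{y^2}\Big)+\alpha^2y_1^2+\beta y^2 .
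\end{aligned}
\end{equation}

\begin{theorem}[Classification]\label{thm:main}
Consider an analytic single-input problem as in Section~\ref{sec:prelim}, under Assumption~\ref{ass}.
\begin{enumerate}
\item If it is reducible, then every point of an open dense subset of $\cD$ has a neighborhood with a flat output $y$ for which $L\equiv$ \eqref{A}, \eqref{B}, or \eqref{C}.
\item Conversely, if such a flat output exists on $\cD$, then the problem is reducible with $\bPhi=(w_0,\dots,w_{n-1})$, where $w=y$ for \eqref{A} and $w=y^2$ for \eqref{B} and \eqref{C}. Along all optimal arcs, $w$ solves one linear differential equation with constant coefficients.
\end{enumerate}
\end{theorem}

\begin{remark}[A test]\label{rem:test}
For $L=u^2+q$, the output in Theorem~\ref{thm:main} satisfies $\bg_jy=\pm\delta_{jn}$ for $j\le n$. It is therefore unique up to sign and an additive constant. To decide local reducibility, one computes \eqref{eq:EL} for this output and compares it with the three models. No search over $\bPhi$ is needed.
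\end{remark}

\begin{remark}[The design freedom]
A virtual input of \cite{yang} has the form $v=\chi(\mathrm d/\mathrm dt)y$ with $\chi$ monic of degree $n$, after scaling. Then $v^2\equiv\sum_{k\le n}c_ky_k^2$, where $\sum_kc_k\omega^{2k}=|\chi(\mathrm i\omega)|^2$. By spectral factorization, these are the costs \eqref{A} for which $c=0$ and this polynomial is nonnegative on $\R$. For $n\notin\{1,3\}$, dropping these two restrictions gives all the remaining reducible costs.
\end{remark}

\subsection{Functions of Bounded Degree in the Costate}\label{sec:alg}

\begin{lemma}\label{lem:finite}
If the problem is reducible, the functions $X^k\Phi_i$, $k\ge0$, span a finite-dimensional space.
\end{lemma}

\begin{proof}
Fix $(\bx_0,\bp_0)$. For small $t$, the flow carries a piece of $\{\bp=\bp_0\}$ to the graph of the gradient of a solution of the Hamilton--Jacobi equation. This solution calibrates the extremal from $(\bx_0,\bp_0)$, which is thus an optimal arc \cite[Ch.~17]{as}. One duration $T$ works for all $(\bx_0,\bp_0)$ in a small open set.

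Along these arcs, $\Phi_i(\bx(t))=\sum_ac_a(\bx_0,\bp_0)\phi_a(t)$ with finitely many analytic $\phi_a$. Differentiation at $t=0$ shows that every $X^k\Phi_i$ lies in the span of the $c_a$ on this open set. Linear relations among the $X^k\Phi_i$ extend to $\cD\times\R^n$ by analyticity.
\end{proof}

Let $\cM$ be the field of quotients of analytic functions on $\cD$. For $F\in\cM[\bp]$, let $\nu(F)=\sup_k\deg_{\bp}F^{(k)}$, and define
\begin{align*}
\cA&=\{F\in\cM[\bp]:\nu(F)<\infty\},\\
\cM_j&=\{F\in\cM:\bg_iF=0\text{ for }i<j\},\quad\cA_j=\cA\cap\cM_j .
\end{align*}
Lemma~\ref{lem:finite} gives
\begin{equation}\label{eq:hyp}
\Phi_1,\dots,\Phi_\ell\in\cA .
\end{equation}
The proof of item 1) of Theorem~\ref{thm:main} uses reducibility only through \eqref{eq:hyp}, which we assume from now on. Since \eqref{eq:hyp} passes to open subsets, it suffices to obtain a normal form on some nonempty open set.

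\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item $\cA$ is an algebra closed under $X$ and the bracket. For nonzero $F,G\in\cA$, we have $\nu(FG)=\nu(F)+\nu(G)$, $\nu(XF)\le\nu(F)$, and $\nu(\{F,G\})\le\nu(F)+\nu(G)-1$.
\item If $\nu(F)=0$, then $F$ is constant.
\item $\cA_j$ is a Krull domain. In particular, it is the intersection of its localizations at height-one primes, which are discrete valuation rings.
\item If $F\in\cM_{j+1}$, then $XF\in\cM_j$ and $\bg_jXF=\bg_{j+1}F$. For $F,G\in\cM_j$, the bracket $\{F^{(k)},G^{(l)}\}$ vanishes if $k+l<2j-1$. If $k+l=2j-1$, then
\begin{equation}\label{eq:br}
\{F^{(k)},G^{(l)}\}=(-1)^{j-1-k}(\bg_jF)(\bg_jG).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) The number $\nu(F)$ is the degree in $\bp$ of $F(t)\in\cM[[t]][\bp]$, and $\cM[[t]]$ is a domain.

2) If all $F^{(k)}$ lie in $\cM$, then $\bg\bff^kF=0$ for all $k$. Hence $\bg_jF=0$ for all $j$, and Assumption~\ref{ass} applies.

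3) The map $F\mapsto F(t)$ embeds $\cM_j$ in the field $\cM(\bp)((t))$. It identifies $\cA_j$ with the intersection of this subfield and the factorial ring $\cM((t))[\bp]$. The intersection of a Krull domain with a subfield is a Krull domain \cite[\S12]{mats}.

4) For $F\in\cM_{j+1}$, we have $XF=\bff F$ and $\bg_i\bff F=\bg_{i+1}F$ for $i\le j$. Hence, for $F\in\cM_j$, the functions $F,\dots,F^{(j-1)}$ and $F^{(j)}-(\bg_jF)\bp^\top\bg$ lie in $\cM$. This gives \eqref{eq:br} for $(k,l)=(j-1,j)$, and a zero bracket for $k,l<j$. The other cases follow by induction on $k+l$ from the Leibniz rule for $X\{F^{(k)},G^{(l)}\}$.
\end{proof}

\subsection{Necessity of Feedback Linearizability}\label{sec:fl}

We call functions \emph{independent} if their differentials are linearly independent at generic points. We prove the following statement by induction on $j=1,\dots,n$.

\smallskip
\noindent$(\mathrm S_j)$\quad $\cA_j$ contains $n-j+1$ independent functions, and $\bg_j\cM_j\subseteq\cM_j$.
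\smallskip

Statement $(\mathrm S_1)$ follows from \eqref{eq:hyp}. Assume $(\mathrm S_1),\dots,(\mathrm S_j)$. For $i\le j$, the field $\bg_i$ does not annihilate $\cM_i$. Otherwise $\cM_i=\cM_{i+1}$ would be $X$-invariant and would consist of constants by Lemma~\ref{lem:basic}. Hence $\bg_1,\dots,\bg_j$ are generically independent, and the differentials of $\cA_j$ span the annihilator of $\bg_1,\dots,\bg_{j-1}$. In particular, $\partial:=\bg_j$ is nonzero on $\cA_j$.

\begin{lemma}\label{lem:lnd}
For nonzero $F\in\cA_j$, we have $\partial^2F\in\cA_j$ and $\partial^{2\nu(F)+1}F=0$. Moreover, $\cA_{j+1}$ contains $n-j$ independent functions.
\end{lemma}

\begin{proof}
\emph{Step 1 (invariance).} By \eqref{eq:br} and $(\mathrm S_j)$, we have $(\partial F)(\partial G)\in\cA_j$ for all $F,G\in\cA_j$. Let $\mathcal K$ be the fraction field of $\cA_j$, and let $\mathcal R$ be a localization at a height-one prime, with valuation $\operatorname{ord}$. The quotient rule gives $(\partial G)^2\in\mathcal R$ for $G\in\mathcal R$.

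Choose $F_0\in\cA_j$ with $\partial F_0\ne0$. Multiply $\partial F_0$ by a power of a uniformizer to obtain $\rho$ such that $a=\rho^2$ has $\operatorname{ord}a\in\{0,1\}$. Then $\xi=a^{-1}\rho\,\partial$ is a derivation of $\mathcal K$, and $(\partial G)^2=a(\xi G)^2$. Hence $\xi\mathcal R\subseteq\mathcal R$, and
\[
\partial^2F=a\,\xi^2F+\tfrac12(\xi a)(\xi F)\in\mathcal R .
\]
Since $\mathcal R$ is arbitrary, $\partial^2F\in\cA_j$.

\emph{Step 2 (nilpotence).} Let $G=(\partial F)^2\neq0$. By \eqref{eq:br}, $2G\,\partial^2F=\{F^{(j-1)},G^{(j)}\}$. Lemma~\ref{lem:basic} gives $\nu(\partial^2F)\le\nu(F)-1$. Thus $\partial^{2\nu(F)}F$ is constant.

\emph{Step 3 (invariants).} Call the elements of $\cA_j$ even, and call sums of products $F\,\partial G$ with $F,G\in\cA_j$ odd. An element may be both. Parities add under multiplication, and $\partial$ switches them. By Step~2, some $\sigma=\partial^kF_0$ satisfies $\tau:=\partial\sigma\ne0$ and $\partial\tau=0$. The Dixmier map $\pi(F)=\sum_k(-\sigma/\tau)^k\partial^kF/k!$ satisfies
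\[
\partial\pi(F)=0,\qquad F=\sum_k\pi(\partial^kF)\frac{(\sigma/\tau)^k}{k!}.
\]
For large $m$, all terms of $\tau^m\pi(\partial^kF)$ have the same parity. Its square therefore lies in $\cA_{j+1}$, as does $\tau^2$. Hence $\mathrm dF$ lies in the span of $\mathrm d\sigma$ and the differentials of $\cA_{j+1}$, for every $F\in\cA_j$.
\end{proof}

The second half of $(\mathrm S_{j+1})$ rests on an elementary fact about polynomial kernels.

\begin{lemma}\label{lem:kernel}
Let $K(t,s)$ be a polynomial with
\[
K(t,s)=\Gamma(s)\frac{(t-s)^{r-1}}{(r-1)!}+O\big((t-s)^r\big),\quad\Gamma\ne0 .
\]
Suppose that the polynomials $K(\cdot,s)$ span a space $\mathcal W$ of dimension at most $r$.
\begin{enumerate}
\item If $\Gamma$ is constant, then $K=\Gamma\,(t-s)^{r-1}/(r-1)!$.
\item $Q(t)=\int_0^tK(t,s)\,\mathrm ds$ has degree at least $\deg\Gamma+r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work over $\C$. If $\Gamma(s)\ne0$, then $\partial_s^kK(\cdot,s)\in\mathcal W$ vanishes at $s$ to exact order $r-1-k$, for $0\le k<r$. Hence $\dim\mathcal W=r$, and the Wronskian $\operatorname{Wr}(\mathcal W)$ is nonzero at $s$. For a basis of degrees $d_0<\dots<d_{r-1}$, the Wronskian has degree $\sum_i(d_i-i)$.

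If $\Gamma$ is constant, the Wronskian has no zero, so $d_i=i$. This proves 1). In general, $\Lambda=\operatorname{Wr}(\mathcal W,\cdot)/\operatorname{Wr}(\mathcal W)$ is the monic differential operator of order $r$ with kernel $\mathcal W$. It lowers degrees by at least $r$, and Duhamel's formula gives $\Lambda Q=\Gamma$. This proves 2).
\end{proof}

\begin{lemma}\label{lem:affine}
If $j<n$, then $\partial^2Xb_1=0$ for every $b_1\in\cA_{j+1}$.
\end{lemma}

\begin{proof}
Let $U=Xb_1\in\cA_j$ and $\Gamma=(\partial U)^2\in\cA_j$. Suppose that $\partial^2U\ne0$.

\emph{Step 1 (coordinates).} Complete $b_1$ to independent functions $\bb=(b_1,\dots,b_{n-j})$ in $\cA_{j+1}$. On a small generic ball, $(U,\dots,U^{(j-1)},\bb)$ are analytic coordinates by item 4) of Lemma~\ref{lem:basic}. There, $\Gamma$ and $\boldsymbol\Psi=X\bb$ are analytic functions of $(U,\bb)$. We use the conjugate momenta and define
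\[
K(t,s)=\{U(t),U(s)\},\qquad \mathbf J(t,s)=\{U(t),\bb(s)\}.
\]
Then $\partial U(t)/\partial p_{b_i}=-J_i(t,0)$, and
\begin{equation}\label{eq:J}
\partial_s\mathbf J=\boldsymbol\Psi_U(s)K+\boldsymbol\Psi_{\bb}(s)\mathbf J,\qquad\mathbf J(t,t)=\mathbf 0 .
\end{equation}
After taking brackets, we restrict all series to $\bp=\lambda\,\mathrm db_1$. They become series in $t,s,\lambda$ with coefficients analytic in $\bx$. The series $U(t)$, $\Gamma(t)$, and $K$ have bounded degree in $\lambda$. Since $\Psi_1=U$,
\begin{equation}\label{eq:lam}
\partial_\lambda U(t)=\int_0^tK(t,s)\,\mathrm ds .
\end{equation}

\emph{Step 2 (scaling).} By \eqref{eq:br}, the lowest terms of $K$ have degree $2j-1$ in $(t,s)$ and do not contain $\lambda$. Give weight $1$ to $t$ and $s$, and weight $-\mu$ to $\lambda$. Let $\mu$ be the largest number at most $2j$ for which all monomials of $K$ have weight at least $2j-1$. The degree in $\lambda$ is bounded, so $\mu>0$. For the same reason, if $\mu<2j$, then some monomial of $K$ containing $\lambda$ has weight exactly $2j-1$.

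By \eqref{eq:lam}, all monomials of $U(t)$ have weight at least $0$. The same holds for $\partial U(t)/\partial b_i$. Picard iteration of $\dot\bb=\boldsymbol\Psi(U,\bb)$ and of \eqref{eq:J} shows that the weights are at least $1$ in $\bb(t)-\bb$ and at least $2j$ in $\mathbf J$.

Let $\bar U$, $\bar\Gamma$, and $\bar K$ be the parts of $U(t)$, $\Gamma(t)$, and $K$ of weights $0$, $0$, and $2j-1$, evaluated at $\lambda=1$ and at a generic point $\bx_0$. They are polynomials, and
\begin{equation}\label{eq:Gam}
\bar\Gamma(t)=\Gamma\big(\bar U(t),\bb(\bx_0)\big).
\end{equation}

\emph{Step 3 (rank).} Expand the bracket $K$ in the canonical coordinates. By Step~2, the pairs $(b_i,p_{b_i})$ contribute only monomials of weight at least $2j$. The other $j$ pairs contribute a sum $\tilde K$ of $2j$ products of a series in $t$ and a series in $s$. Hence $\det[\tilde K(t_a,s_c)]_{a,c=0}^{2j}=0$. Taking the part of lowest possible weight gives the same identity for $\bar K$. By \eqref{eq:br}, Lemma~\ref{lem:kernel} thus applies to $\bar K$, with $r=2j$ and diagonal coefficient $(-1)^j\bar\Gamma$.

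\emph{Step 4 (contradiction).} Suppose that $\mu<2j$. Then $\bar U$ is constant by \eqref{eq:lam}, and so is $\bar\Gamma$ by \eqref{eq:Gam}. By Lemma~\ref{lem:kernel}, $\bar K$ has degree $2j-1$. But Step~2 gives a monomial of $\bar K$ of higher degree.

Hence $\mu=2j$, and \eqref{eq:lam} yields $t\bar U'(t)=2j\int_0^t\bar K(t,s)\,\mathrm ds$. Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:contra}
\deg\bar U\ge\deg\bar\Gamma+2j .
\end{equation}
Along the integral curve of $\partial$ through $\bx_0$, the vector $\bb$ is constant. By Lemma~\ref{lem:lnd}, $U$ is a polynomial $P$ in the curve parameter, of degree $d\ge2$, and $\Gamma=(P')^2$. By \eqref{eq:Gam}, there is an algebraic function $\zeta(t)$ with $\bar U=P(\zeta)$ and $\bar\Gamma=P'(\zeta)^2$. Letting $t\to\infty$ gives $\deg\bar\Gamma=(2-2/d)\deg\bar U\ge\deg\bar U$. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{proposition}\label{prop:flat}
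There is $y\in\cM_n$ with $\bg_ny=1$ and $y^2\in\cA$.
\end{proposition}

\begin{proof}
Let $j<n$, and take independent $b_1,\dots,b_{n-j}\in\cA_{j+1}$. By Lemma~\ref{lem:affine}, $\bg_{j+1}b_i=\partial Xb_i$ lies in $\cM_{j+1}$. Near a generic point, every element of $\cM_{j+1}$ is a function of $\bb$. The chain rule now gives $(\mathrm S_{j+1})$, which completes the induction.

For $j=n$, take $\sigma$ and $\tau$ from the proof of Lemma~\ref{lem:lnd}. The function $\tau$ is annihilated by $\bg_1,\dots,\bg_n$, so it is constant. Set $y=\sigma/\tau$. Its square is even and thus lies in $\cA_n$.
\end{proof}

\subsection{Degree Bounds for the Euler--Lagrange Equation}\label{sec:deg}

Shrink $\cD$ to a box in the coordinates $y_0,\dots,y_{n-1}$ on which $y\neq0$. From now on, $\cA$ refers to this box. Changing the signs of $y$ and $u$ if necessary, we have $y>0$. Set $w=y$ if $y\in\cA$, and $w=y^2$ otherwise. Then $\Gamma:=(\bg_nw)^2$ equals $1$ or $4w$, respectively.

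\begin{lemma}\label{lem:ring}
We have $\cA\subseteq\R[\Gamma^{-1},w_0,\dots,w_{2n-1}]$. Each space $\{F\in\cA:\nu(F)\le d\}$ is finite-dimensional. In particular, the $X^kF$ span a finite-dimensional space for every $F\in\cA$.
\end{lemma}

\begin{proof}
Let $F\in\cA$ depend only on $y_0,\dots,y_k$. By \eqref{eq:br},
\begin{equation}\label{eq:der}
\{w_{2n-1-k},F\}=\pm\Gamma\,\partial F/\partial w_k .
\end{equation}
The function $F$ is a polynomial in $y_k$ of degree at most $2\nu(F)$. For $k\ge n$, this holds because the left side of \eqref{eq:der} is a derivative in $\bp$. For $k<n$, it follows from Lemma~\ref{lem:lnd}, because $F\in\cA_{n-k}$ and $\bg_{n-k}$ acts on $F$ as $\partial/\partial y_k$.

For $k=0$, this proves both claims if $y\in\cA$. If $y\notin\cA$, the odd part of the polynomial $F(y)$ lies in $\cA$. It must vanish, since otherwise repeated application of $\bg_n^2$ would give $y\in\cA$.

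Let $k\ge1$, and let $F$ have degree $m\ge1$ in $w_k$ with leading coefficient $F_m$. Applying \eqref{eq:der} $m$ times gives $\Gamma^mF_m\in\cA$ and $\nu(\Gamma^mF_m)\le\nu(F)+m\nu(w)$. This element does not depend on $w_k$, and $\Gamma^m(F-F_mw_k^m)\in\cA$ has lower degree in $w_k$. The inclusion follows by induction on $(k,m)$. So does finite dimensionality, by considering the kernel and image of the linear map $F\mapsto\Gamma^mF_m$.
\end{proof}

Thus $E$ is a polynomial in $y^{-1},y_0,\dots,y_{2n-1}$. We grade this ring by $\deg y_k=d_0+kd_1$ for $k<2n$, where $(d_0,d_1)$ is either $(1,0)$ or $(0,1)$. For $k\ge2n$, the symbol $y_k$ means $X^ky$.

\begin{lemma}\label{lem:bounds}
For both gradings and all $k,l\ge0$, the inequalities
\begin{equation}\label{eq:bounds}
\begin{aligned}
\deg y_k&\le d_0+k\gamma,\\
\deg\{y_k,y_l\}&\le(k+l-2n+1)\gamma
\end{aligned}
\end{equation}
hold with $\gamma=d_1$.
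\end{lemma}

\begin{proof}
\emph{Step 1 (the least exponent).} Let $K(t,s)=\{y(t),y(s)\}$ and $V=y^2$. Then $y(t)=y\sqrt{V(t)/V}$ and $\{V(t),V(s)\}=4y(t)y(s)K$. Hence \eqref{eq:bounds} is equivalent to
\begin{align*}
\deg V^{(k)}&\le2d_0+k\gamma,\\
\deg\{V^{(k)},V^{(l)}\}&\le2d_0+(k+l-2n+1)\gamma .
\end{align*}
The cases $k=0$ of the first line and $k+l<2n$ of the second hold for every $\gamma$. All left sides are bounded by Lemma~\ref{lem:ring}. So there is a least valid $\gamma\ge d_1$.

Suppose that $\gamma>d_1$. Then equality holds in at least one of the remaining cases, and in only finitely many. Let $\bar y(t)$ and $\bar K(t,s)$ consist of the terms of $y(t)$ and $K$ that attain the bounds \eqref{eq:bounds}, evaluated at a generic point.

\emph{Step 2 (the linearized equation).} Let $E_k=\partial E/\partial y_k$. The operator $\partial_t^{2n}-\sum_kE_k(t)\partial_t^k$ annihilates $\dot y(t)$ and $K(\cdot,s)$. By \eqref{eq:br}, the equations $\{y_{2n},y_l\}=\sum_kE_k\{y_k,y_l\}$, $0\le l<2n$, are triangular in the $E_k$ with pivots $\pm1$. Solving them and applying $X$ gives
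\begin{equation}\label{eq:Ek}
\deg X^iE_k\le(2n-k+i)\gamma .
\end{equation}
Hence $\bar y'$ and $\bar K(\cdot,s)$ are annihilated by a monic operator of order $2n$ with power series coefficients. If $\bar y$ were constant, Step~1 would make $\bar K$ a polynomial with a term of degree at least $2n$. This contradicts Lemma~\ref{lem:kernel}. So $\bar y'\ne0$.

\emph{Step 3 (a pure power).} Since $\gamma>d_1$, the series $\bar y$ has no terms $t,\dots,t^{2n-1}$. The nonzero solution $\bar y'$ cannot vanish to order $2n$, so $\deg E=d_0+2n\gamma$. By \eqref{eq:Ek}, $\deg(y_kE_k)<\deg E$ for $k\ge1$. The top part of $E$ therefore depends on $y$ alone. For $d_0=0$, this contradicts $\deg E>0$. For $d_0=1$, the top part is a multiple of $y^r$ with $r>1$.

In that case, extend $\nu$ additively to the fraction field of $\cA$. Each $y_k/y$ is a polynomial in the $V^{(i)}/V$, so $\nu(y_k/y)\le0$. Each monomial of $E/y$ is a power $y^m$ times a product of such ratios, and $m$ is even if $y\notin\cA$. The monomial $y^{r-1}$ has $\nu=(r-1)\nu(V)/2>0$, and all others have smaller $\nu$. Hence $\nu(y_{2n}/y)>0$, a contradiction.
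\end{proof}

\subsection{Proof of the Classification}\label{sec:lie}

We first construct the family \eqref{C}. Standard facts on nilpotent orbits are taken from \cite{cm}.

Grade the complex Lie algebra $\fs$ of type $G_2$ by the height of roots. Let $\eta_0$ be a sum of nonzero root vectors of the two simple roots, and let $\xi_0$ satisfy $[F,\xi_0]=iF$ for $F$ of grade $i$. They lie in a principal $\mathfrak{sl}_2$. Its orthogonal complement is an irreducible module of dimension $11$, generated by a lowest root vector $w$ of grade $-5$. We view $\fs$ as the linear functions on the minimal nilpotent orbit $\mathcal O\subset\fs^*$, which is symplectic of dimension $6$.

\begin{lemma}\label{lem:g2}
Along the flow on $\mathcal O$ of the Hamiltonian $\eta=\eta_0+\kappa\xi_0+cw$, the function $y=\sqrt w$ solves the Euler--Lagrange equation of \eqref{C} for some $(\alpha,\beta)\in\C^2$. Every pair arises from some $(\kappa,c)\in\C^2$. The functions $y_0,\dots,y_5$ are local coordinates where $w\neq0$.
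\end{lemma}

\begin{proof}
\emph{Step 1 (brackets).} The element $w_k$ has grade at most $k-5$. So $\{w_k,w_l\}=0$ for $k+l<5$, and the brackets with $k+l=5$ are multiples of $w$ that alternate in sign and do not depend on $(\kappa,c)$.

For $\kappa=c=0$, the element $w_5$ is a nonzero Cartan element orthogonal to $\xi_0$. If it commuted with $w$, then $\xi_0$ would be proportional to the highest coroot. This is impossible, because the highest root is orthogonal to the short simple root. Rescale $w$ so that $\{w_2,w_3\}=4w$. Then $\{y_k,y_l\}$ is $0$ for $k+l<5$ and $\pm1$ for $k+l=5$. Hence $y_0,\dots,y_5$ are local coordinates.

\emph{Step 2 (a Lagrangian for $\kappa=c=0$).} Expand $y_6$ at the point of $\mathcal O$ where $w=1$ and all other graded pieces vanish. The grading and the scaling of the cone $\mathcal O$ show that $y_6=E$, where $E/y$ is a polynomial in the $y_k/y$, homogeneous of weight $6$ when $y_k$ has weight $k$. This rational identity holds on all of $\mathcal O$.

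The linearization $\Lambda$ of $y_6-E$ has the antisymmetric Cauchy kernel $-\{y(t),y(s)\}$, so $\Lambda^*=\Lambda$ along solutions. By weight, only the zeroth-order coefficient of $\Lambda^*-\Lambda$ can involve $y_6$, so the others vanish identically. Since $\Lambda^*-\Lambda$ is skew-adjoint, it is zero. By Euler's identity, $-y(y_6-E)$ then has the Euler--Lagrange expression $-2(y_6-E)$. Integration by parts brings this Lagrangian to the form
\begin{equation}\label{eq:L0}
y_3^2+a_1y_2^3/y+a_2y_1^2y_2^2/y^2+a_3y_1^6/y^4 .
\end{equation}

\emph{Step 3 (its coefficients).} On $y=t^\rho$, the Euler--Lagrange expression of \eqref{eq:L0} equals $-2\rho(\rho-3)Q(\rho)t^{\rho-6}$, where
\begin{align*}
Q(\rho)={}&(\rho-1)(\rho-2)(\rho-4)(\rho-5)+5a_3\rho^4\\
&-a_1\rho(\rho-1)^2(\rho-10)+a_2\rho^2(\rho-1)(\rho+5).
\end{align*}
The long roots have heights $\pm1,\pm4,\pm5$. Under the Killing form, a long root vector of height $-i$ is a point of $\mathcal O$ supported on grade $i$. From this point, $w(t)$ is a multiple of $t^{5+i}$. The multiple is nonzero, because the principal $\mathfrak{sl}_2$ contains no long root vector. Hence $Q$ vanishes at $\frac12,2,\frac92,5$. With $Q(0)=40$, we obtain
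\[
Q(\rho)=\tfrac49(2\rho-1)(2\rho-9)(\rho-2)(\rho-5).
\]
Comparing coefficients gives $(a_1,a_2,a_3)=(-\frac{35}9,\frac{28}3,-\frac{112}{45})$.

\emph{Step 4 (the parameters).} Let $X_0=\{\cdot,\eta_0\}$ and $Y=\{\cdot,\xi_0\}$, so that $[Y,X_0]=X_0$. For $\kappa\ne0$,
\[
e^{t(X_0+\kappa Y)}=e^{\varphi(t)X_0}e^{\kappa tY},\qquad\varphi(t)=(e^{\kappa t}-1)/\kappa .
\]
The equation of \eqref{eq:L0} is invariant under affine changes of time. So for $c=0$, we have $y(t)=e^{-5\kappa t/2}\tilde y(e^{\kappa t})$ with $\tilde y$ an extremal of \eqref{eq:L0}. A Lagrangian for $y$ is thus obtained from \eqref{eq:L0} by replacing $y_k$ with $\prod_{i<k}\big(\frac{\mathrm d}{\mathrm dt}+(\frac52-i)\kappa\big)y$. Expand it and integrate by parts, using $y^{1-k}y_1^ky_2\equiv\frac{k-1}{k+1}y^{-k}y_1^{k+2}$. The odd powers of $\kappa$ cancel, and the result is \eqref{eq:L0} plus
\[
\kappa^2\Big(\frac{70}3y_2^2+\frac{14}9\frac{y_1^4}{y^2}\Big)+49\kappa^4y_1^2+\frac{100}9\kappa^6y^2 .
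\]
This is \eqref{C} with $\alpha=7\kappa^2$. By Step~1, adding $cw$ to the Hamiltonian leaves $y_0,\dots,y_5$ unchanged and adds $\pm2cy$ to $y_6$. This shifts $\beta$ arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with item 2). Optimal arcs solve the Euler--Lagrange equation. For \eqref{A}, it is affine with constant coefficients. For \eqref{B}, it implies $w_3=4\alpha w_1$. For \eqref{C}, Lemma~\ref{lem:g2} shows that the characteristic polynomial of $\{\cdot,\eta\}$ on $\fs$, applied to $\mathrm d/\mathrm dt$, annihilates $w$. This is a rational identity in $y_0,\dots,y_5$, so it holds for all solutions.

We turn to item 1). If $y\in\cA$, then $E$ is a polynomial of degree at most one by Lemmas~\ref{lem:ring} and~\ref{lem:bounds}. By self-adjointness, it contains only derivatives of even order. Hence $L\equiv$ \eqref{A}. From now on, let $y\notin\cA$ and $w=y^2$.

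\emph{Step 1 (the leading system).} Give $w_k$ degree $1$ and weight $k$ in the ring of regular functions on $\Omega=\{(w_0,\dots,w_{2n-1})\in\C^{2n}:w\ne0\}$. By Lemma~\ref{lem:bounds}, $X$ raises degree and weight by at most $0$ and $1$, and the bracket raises them by at most $-1$ and $1-2n$. Let $X_0$ and $\{\cdot,\cdot\}_0$ be the components that attain both bounds. Then $\{\cdot,\cdot\}_0$ is a Poisson bracket preserved by $X_0$. It is nondegenerate on $\Omega$ by \eqref{eq:br}.

For $F\ne0$, let $F^\circ$ consist of the terms of highest weight among those of highest degree. Then $X_0^kF^\circ$ is either zero or $(X^kF)^\circ$. If $F\in\cA\otimes\C$, the weights in the $X^kF$ are bounded by Lemma~\ref{lem:ring}. Hence $X_0^kF^\circ=0$ for large $k$. In particular, all solutions of $w^{(2n)}=X_0w_{2n-1}$ are polynomials of bounded degree.

\emph{Step 2 (a projective manifold).} Let $\cZ$ be the set of nonzero complex polynomial solutions. Then $\cZ\cup\{0\}$ is a closed algebraic cone. The open sets $\{w(t_0)\ne0\}$ cover $\cZ$, and the jet at $t_0$ identifies each of them with $\Omega$. The transition maps are given by the flow of $X_0$, so they preserve $\{\cdot,\cdot\}_0$. Thus $\cZ$ is a connected symplectic manifold, and $\mathbb P\cZ$ is a projective manifold of dimension $2n-1$.

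A regular function on $\Omega$ that is annihilated by a power of $X_0$ extends to $\cZ$, by its finite Taylor series along the flow. If it is homogeneous of degree $m$, it is a section of the $m$th power of the hyperplane bundle of $\mathbb P\cZ$. It is therefore zero if $m<0$ and constant if $m=0$.

\emph{Step 3 (a simple Lie algebra).} Let $\fs$ be the Lie algebra generated by the $X_0^kw$ under $\{\cdot,\cdot\}_0$. It consists of sections of the hyperplane bundle, so it is finite-dimensional. Evaluation embeds $\cZ$ as a closed submanifold of $\fs^*\setminus\{0\}$ that spans $\fs^*$. The Hamiltonian fields of $\fs$ are the coadjoint fields, and they span the tangent spaces of $\cZ$. Hence $\cZ$ is a coadjoint orbit.

By Borel's fixed point theorem, the radical of $\fs$ fixes a point of $\mathbb P\cZ$. Being an ideal, it fixes all points. The Hamiltonian field of each of its elements is thus a multiple of the Euler field, with a constant factor because $\mathbb P\cZ$ is compact. The Euler field does not preserve the bracket, so the radical is zero. A point of $\mathbb P\cZ$ fixed by a Borel subgroup is a highest weight line that generates $\fs^*$. Hence $\fs$ is simple and $\cZ$ is its minimal nilpotent orbit. By the Borel--Weil theorem, $\fs$ contains every section of the hyperplane bundle.

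\emph{Step 4 (its type).} Since $X_0$ is a nilpotent derivation of $\fs$, we have $X_0=\{\cdot,\eta_0\}_0$ with $\eta_0\in\fs$ nilpotent. It fixes the point of $\mathbb P\cZ$ given by the constant polynomials. In the coordinates $\zeta_k=w_k/w$, $1\le k<2n$, we have $X_0\zeta_k=\zeta_{k+1}-\zeta_1\zeta_k$. Here $\zeta_{2n}=X_0w_{2n-1}/w$ has weight $2n$ and thus no linear term. So $\eta_0$ acts on the tangent space $\fs/\mathfrak p$ as one Jordan block of size $2n-1$, where $\mathfrak p$ is the parabolic stabilizer.

The element $\eta_0$ lies in the nilradical of a Borel subalgebra of $\mathfrak p$, so it raises heights. The heights in $\fs/\mathfrak p$ lie between $1-h$ and $-1$, where $h$ is the Coxeter number. Hence $2n\le h$. On the other hand, $2n=\dim\cZ=2h^\vee-2$, where $h^\vee$ is the dual Coxeter number \cite{wang}.

In the simply laced types, $h=h^\vee$. For $B_r$, $C_r$, $F_4$, and $G_2$, the pairs $(h,h^\vee)$ are $(2r,2r-1)$, $(2r,r+1)$, $(12,9)$, and $(6,4)$. The inequality $2h^\vee-2\le h$ leaves only $\fs=\mathfrak{sp}_{2n}$, or $\fs$ of type $G_2$ with $n=3$.

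\emph{Step 5 (the original system).} Let $\fg$ consist of the elements of $\cA\otimes\C$ of degree at most one. It is an $X$-invariant Lie algebra under the original bracket. By Step~2, its elements of degree at most zero are constants. By Step~3, the leading parts of its other elements lie in $\fs$. They span a subalgebra that contains all $X_0^kw$, so they span $\fs$.

Define the grade as the weight minus $2n-1$. Then $\fg/\C$ is a filtered Lie algebra whose associated graded algebra is $\fs$. Lift the grading element of $\fs$ to $\fg/\C$. Its adjoint action has a different scalar value on each graded quotient, so its eigenspaces split the filtration. Hence $\fg/\C\cong\fs$ as filtered algebras. Central extensions of $\fs$ split, so $\fg=[\fg,\fg]\oplus\C$, and we identify $[\fg,\fg]$ with $\fs$.

We have $w=\pm\frac14\{w,w_{2n-1}\}\in\fs$. It spans the lowest graded piece, so it is a long root vector. Moreover, $X=\{\cdot,\eta\}$ for some $\eta\in\fs$, and $\eta-\eta_0$ has only components of grade at most zero.

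\emph{Step 6 (one state).} For $n=1$, we have $\fs=\mathfrak{sl}_2$. Hence $w_3=4\alpha w_1$ for a constant $\alpha$. Equation \eqref{eq:EL} reads $y_2=E(y)$, so this means $3E+yE'=4\alpha y$. Thus $E=\alpha y-\beta y^{-3}$, with $\beta\neq0$ because $y\notin\cA$. Hence $L\equiv$ \eqref{B}.

\emph{Step 7 (several states).} Let $n\ge2$. Evaluation $\Omega\to\fs^*$ is an injective Poisson immersion for the original bracket. Its image is open in a coadjoint orbit of dimension $2n$. A non-nilpotent orbit has dimension at least twice the least codimension of a proper parabolic subalgebra. For both remaining types, this is $4n-2>2n$. So the orbit is the minimal nilpotent one.

If $\fs=\mathfrak{sp}_{2n}$, this orbit is $(\C^{2n}\setminus\{0\})/\{\pm1\}$ and $\fs$ consists of the quadratic forms. The flow of $\eta$ is linear, and the long root vector $w$ is the square of a linear form. The $X^ky$ then span a finite-dimensional space, contrary to $y\notin\cA$.

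Hence $\fs$ has type $G_2$. Its highest root has coefficients $3$ and $2$ in the simple roots and has grade $5$. So both simple roots have grade $1$. Since $X_0^5w\ne0$, both simple root vectors occur in $\eta_0$. We are thus in the setting of Lemma~\ref{lem:g2}.

Let $\eta_-$ span the grade $-1$ part of the principal $\mathfrak{sl}_2$. Its centralizer is spanned by $\eta_-$ and $w$. By Kostant's slice theorem \cite[Thm.~1.2]{kostant}, the group generated by the negative grades conjugates $\eta$ to an element $\eta_0+c'\eta_-+cw$. This group fixes $w$. A further conjugation by $\exp(\C\eta_-)$ gives $\eta_0+\kappa\xi_0+cw$. By Lemma~\ref{lem:g2}, \eqref{eq:EL} is the Euler--Lagrange equation of \eqref{C}. Its terms of weights $4$ and $0$ show that $\alpha$ and $\beta$ are real. Hence $L\equiv$ \eqref{C}.
\end{proof}

\subsection{Several Inputs}\label{sec:multi}

Definition~\ref{def:red} and Lemma~\ref{lem:finite} apply without change to an analytic system $\dot\bx=\bff(\bx)+\mathbf G(\bx)\bu$ with $\bu\in\R^m$. The reduction of \cite{yang} uses the same coordinates for every weight matrix. Under a spectral condition, this property has a converse for every $m$.

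\begin{theorem}\label{thm:multi}
Let $n\ge2$ and $\bff(\bx_e)=\mathbf 0$, and let $(\mathbf A,\mathbf B)=(D\bff(\bx_e),\mathbf G(\bx_e))$ be controllable. Suppose that the eigenvalues $\lambda_i$ of $\mathbf A$ are simple and nonresonant, that is, $\lambda_i\ne\sum_km_k\lambda_k$ for all integers $m_k\ge0$ with $\sum_km_k\ge2$. Then the following are equivalent.
\begin{enumerate}
\item On some neighborhood of $\bx_e$, all costs $\bu^\top\mathbf R\bu$ with $\mathbf R\succ0$ are reducible with the same immersion $\bPhi$.
\item An analytic change of state coordinates near $\bx_e$, without feedback, transforms the system into $\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf B\bu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 2) implies item 1) by the linear theory. Assume item 1).

\emph{Step 1 (one input at a time).} The functions $X^k\Phi_i$ are polynomials in $\mathbf S=\mathbf R^{-1}$. For each $d$, the symmetric matrices $\mathbf S$ for which all these functions have degree at most $d$ in $\bp$ form an algebraic set. By Lemma~\ref{lem:finite}, these countably many sets cover an open cone. So one of them contains every symmetric matrix.

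Take $\mathbf S=\br\br^\top$ with $(\mathbf A,\mathbf B\br)$ controllable. Such $\br$ are dense, since the eigenvalues are simple. Then \eqref{eq:hyp} holds for $\bg=\mathbf G\br$ and $L=u^2$, so the conclusion of item 1) of Theorem~\ref{thm:main} holds.

\emph{Step 2 (the normal form at $\bx_e$).} The one-form with values $\delta_{jn}$ on $\bg_1,\dots,\bg_n$ is analytic near $\bx_e$. It is closed, since it equals $\pm\mathrm dy$ on an open set. Hence the flat output and its equation \eqref{eq:EL} extend to a ball around $\bx_e$.

Nonresonance implies $\sum_km_k\lambda_k\ne0$ whenever $\sum_km_k\ge1$. In particular, the eigenvalues $\pm\lambda_i$ of the Hamiltonian equilibrium $(\bx_e,\mathbf 0)$ are nonzero. This excludes \eqref{C}, whose equation is singular at $y=0$ and, by homogeneity, has no isolated equilibrium with $y\ne0$. So the Hamiltonian flow is affine in $y_0,\dots,y_{2n-1}$.

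\emph{Step 3 (linearity).} The invariant manifold $\{\bp=\mathbf 0\}$ is a graph over its tangent space, which carries the eigenvalues $\lambda_i$. The invariant complement carries the $-\lambda_i$. A lowest nonlinear term of this graph would require $\sum_km_k\lambda_k=-\lambda_i$, which is excluded. So the manifold is affine. On it, $y_n=\bff^ny$, so $\bff^ny$ is affine in $y_0,\dots,y_{n-1}$.

Hence some chart $\mathbf T_{\br}$ with $\mathbf T_{\br}(\bx_e)=\mathbf 0$ and $D\mathbf T_{\br}(\bx_e)=\mathbf I$ sends $(\bff,\mathbf G\br)$ to $(\mathbf A\mathbf z,\mathbf B\br)$. By nonresonance, only one normalized chart linearizes $\bff$. So $\mathbf T_{\br}$ does not depend on $\br$, and it sends $\mathbf G$ to $\mathbf B$.
\end{proof}

The spectral condition holds for almost every $\mathbf A$. Theorem~\ref{thm:multi} can also be applied after an analytic feedback. If the closed loop satisfies its hypotheses, the energy of the virtual input has a common reduction for all weights only if that feedback is a linearizing one.

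\section{Examples}\label{sec:ex}

\subsection{The Single-Link Arm}

The arm of \cite{yang} has the torque $\tau=Ml^2(\ddot\theta+\omega^2\sin\theta)$ with $\omega^2=g/l>0$. For $L=\tau^2$, the output of Remark~\ref{rem:test} is $y=Ml^2\theta$, and \eqref{eq:EL} reads
\[
\Big(\frac{\mathrm d^2}{\mathrm dt^2}+\omega^2\cos\theta\Big)\big(\ddot\theta+\omega^2\sin\theta\big)=0 .
\]
This equation is not affine on any open set, and $n=2$. By Theorem~\ref{thm:main}, the minimum-torque problem is not reducible on any open set. No linear model and no analytic lifting can make the approximation of the torque cost in \cite{yang} exact.

\subsection{The Exceptional Splines}

Take the triple integrator $y_3=u$ on $y>0$, with the cost \eqref{C} and $\alpha=\beta=0$. The Euler--Lagrange equation is nonlinear, and by Remark~\ref{rem:test} no other flat output brings the cost to the form \eqref{A}. Nevertheless, $y^2$ is a polynomial of degree at most $10$ between consecutive waypoints, because $w$ generates a module of dimension $11$. For instance, the extremal with initial jet $(y_0,\dots,y_5)=(1,0,0,0,0,60)$ is
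\[
y(t)=\sqrt{1+t^5+t^{10}/54}\,.
\]

\subsection{Two Inputs and One Weight Matrix}

Consider $\dot x_1=u_1$ and $\dot x_2=\sqrt{x_1}\,u_2$ on $x_1>0$, with $L=u_1^2+u_2^2$. Along extremals, $p_2$ is constant, $\ddot x_1=-p_2^2/2$, and $\dot x_2=x_1p_2$. The states are polynomials of degree at most three, so the problem is reducible. It is not linear-quadratic in any coordinates, since the metric $\mathrm dx_1^2+\mathrm dx_2^2/x_1$ has curvature $-3/(4x_1^2)$. Thus further reducible costs exist when there are several inputs and the weight is fixed.

\section{Conclusion}\label{sec:concl}

For analytic, strongly accessible single-input systems with a cost that is strictly convex and quadratic in the input, an exact spline reduction requires local feedback linearizability on an open dense set. There, the reducible costs are the linear-quadratic ones, the Ermakov--Pinney family, and one family built on $G_2$. The two restrictions in \cite{yang} are therefore, up to this list, properties of the problem itself. For several inputs, we proved a converse only for a common reduction of all weights and under a spectral condition. Whether a reduction for a single weight forces feedback linearizability remains open in that setting.

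\end{document}
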